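# Lower bounds for $\mathcal H$-matrix approximants to the inverse of BEM matrices: the hyper-singular integral operator on networks of tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed polyhedron, the inverse of the Galerkin matrix of the hyper-singular integral operator has $\mathcal H$-matrix approximants of polylogarithmic block rank. We show that this cannot hold uniformly in the geometry, however the unknowns are clustered. We construct Lipschitz polyhedra in $\mathbb R^3$ of growing genus, made of congruent cubes and carrying uniform meshes with $N$ nodal unknowns. For every cluster tree and block partition of polylogarithmic depth and sparsity, reaching a certain inverse polylogarithmic relative error requires block rank $N^{2/3}$ and blockwise storage $N^{5/3}$, up to logarithmic factors. The same rank is required of any symmetric positive definite approximate inverse that gives the stabilized matrix a bounded condition number. The exponent $2/3$ is optimal for this class of domains. On the same surfaces, admissible blocks of the inverse simple-layer matrix need only rank $O(|\log\varepsilon|^3)$ for relative accuracy $\varepsilon$.

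## 1 Introduction

The boundary element method (BEM) leads to dense matrices. Their blocks between well separated parts of the boundary have small numerical rank, as multipole expansions show [GR97]. The $\mathcal H$-matrices of [Hac99, GH03] organize such blocks in a tree and provide an approximate arithmetic, with which direct solvers and preconditioners can be built. These are efficient only if the inverse, or a triangular factor, is itself close to an $\mathcal H$-matrix of small rank.

For the hyper-singular operator of the Laplacian, this property was proved by Faustmann, Melenk, and Praetorius [FMP17]. In three dimensions, their error bound for block rank $r$ is a power of the matrix size $N$ times $e^{-br^{1/4}}$, with constants that depend on the domain $\Omega$. Multipole expansions do not depend on $\Omega$, and in applications $N$ is often large because the geometry is complicated. We therefore ask whether the dependence on $\Omega$ can be removed, if necessary by adapting the clustering to the geometry.

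The answer is negative. On the domains of Theorem 2.4, every hierarchical partition of polylogarithmic depth and sparsity needs block rank $N^{2/3}$, up to logarithms. No admissibility condition is imposed, and the clusters may be arbitrary sets of unknowns. The bound persists if the approximate inverse is only asked to produce a bounded condition number (Corollary 5.1). Theorem 6.1 gives a matching upper bound. The simple-layer operator shows no such effect (Proposition 6.2). The difference is visible in the proof in [FMP17]: the double-layer potential jumps across the boundary, so it is approximated there on coarse volume meshes that conform to $\Omega$. Our domains consist of many thin tubes, and each tube transmits its own value of the potential.

Approximability of inverses was first proved for finite element matrices, see [BH03, Bör10, FMP15]. Other results cover the simple-layer operator [FMP16], graded meshes [AFM21], and FEM-BEM couplings [FMPa22]. Robustness with respect to coefficient contrast, in adapted norms, is studied in [Beb16]. For uniformly elliptic equations, the exponent in the underlying local approximation result was improved in [Ma26] and then to $1/(d-1)$, see [HMP26] and the work of Jin cited there. All these results are upper bounds. Lower bounds are known for the high-frequency Helmholtz kernel on a given pair of sets [EZ18]. We know of no earlier lower bound for inverse BEM matrices that allows arbitrary cluster trees. Our construction borrows two classical ideas. Thin Neumann domains behave like graphs, see, e.g., [KZ01], and a randomly wired network with $m^2$ nodes fits into a box of side $O(m)$ [KB67].

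Section 2 states the main result. In Section 3 we construct the domains and estimate the entries of the inverse. Section 4 derives the rank bounds, first for one admissible block and then for all cluster trees. Section 5 treats preconditioners for the stabilized matrix and, for particular orderings, its Cholesky factor. Section 6 contains the upper bounds.

The constants hidden in $\lesssim$, $\gtrsim$, and $\simeq$ may depend on the parameters $p,\gamma,\eta,\kappa$ introduced below, but never on the domain, the mesh width, or the partition. We write $[m]=\{1,\dots,m\}$ and denote by $s_n(\mathbf X)$ the $n$-th largest singular value of $\mathbf X$, which is zero if $n$ exceeds the rank. Inequalities between symmetric matrices refer to their quadratic forms.

## 2 Main Result

### 2.1 Notation and setting

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with connected boundary $\Gamma$. The double-layer potential $u$ of $\phi\in H^{1/2}(\Gamma)$ is harmonic off $\Gamma$ and has the jump $\phi$ across $\Gamma$. Its normal derivative has no jump, and the hyper-singular operator is $W\phi=-\partial_nu$. We use the standard identities [SS11]
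$$\langle W\phi,\phi\rangle=\|\nabla u\|^2_{L^2(\mathbb R^3\setminus\Gamma)}\tag{2.1}$$
and, for Lipschitz functions $\phi,\psi$,
$$\langle W\phi,\psi\rangle=\int_\Gamma\int_\Gamma\frac{\operatorname{curl}_\Gamma\phi(x)\cdot\operatorname{curl}_\Gamma\psi(y)}{4\pi|x-y|}\,ds_y\,ds_x.\tag{2.2}$$

Let $\mathcal T_h$ be a regular triangulation of $\Gamma$ with maximal element diameter $h$. We assume $h\le\gamma|T|^{1/2}$ for all $T\in\mathcal T_h$, so the mesh is quasiuniform and shape regular. The space $S^{p,1}(\mathcal T_h)$ of continuous piecewise polynomials of degree $p\ge1$ carries the Lagrange basis $\psi_i$ with nodes $x_i$, $i\in\mathcal I=[N]$. We set
$$\mathbf W_{ij}=\langle W\psi_j,\psi_i\rangle,\qquad \mathbf B_i=\langle\psi_i,1\rangle,\qquad \mathbf G=\left.\begin{pmatrix}\mathbf W&\mathbf B\\ \mathbf B^T&0\end{pmatrix}^{-1}\right|_{\mathcal I\times\mathcal I}.$$
The matrix $\mathbf G$ is the one approximated in [FMP17]. Let $X\subset S^{p,1}(\mathcal T_h)$ be the subspace of functions with mean zero, and let $\mathbf J\phi=(\phi(x_i))_{i\in\mathcal I}$ for $\phi\in X$. Then $\mathbf G=\mathbf J\mathbf J^*$, where the adjoint refers to the inner product $\langle W\cdot,\cdot\rangle$ on $X$.

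**Definition 2.1 (tubular domains and compatible meshes).** A *lattice graph* $\mathcal G=(\mathcal V,\mathcal E)$ is a finite connected subgraph of the nearest-neighbour graph on $\mathbb Z^3$ with at least one edge. It need not be an induced subgraph. Its *tubular domain* is the open $1/4$-neighbourhood, in the maximum norm, of the union of its edges. The closure of this domain consists of cubes of side $1/2$: a *vertex cube* centred at each vertex and an *edge cube* centred at the midpoint of each edge. A mesh on its boundary is *compatible* if every element lies in a face of one of these cubes. A *coarsest mesh* splits each boundary face into two triangles.

Tubular domains are Lipschitz polyhedra. Indeed, tile space by the cubes of side $1/2$ centred in $\frac12\mathbb Z^3$. Of the eight tiles around a corner, one is centred at a point $v\in\mathbb Z^3$, three are centred on lattice edges at $v$, and the other four never belong to the domain. If one of the three belongs to it, so does the first. Near the corner, $\Gamma$ is therefore a Lipschitz graph in the direction of the diagonal through $v$.

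For $v\in\mathcal V$, let $\Gamma_v$ be the union of the boundary faces of the cube of $v$ and of the cubes of the edges at $v$. These sets are connected, cover $\Gamma$, and overlap for adjacent vertices. Hence $\Gamma$ is connected.

### 2.2 Blockwise low-rank approximation of $\mathbf G$

**Definition 2.2 (admissibility).** A pair $(\tau,\sigma)$ of subsets of $\mathcal I$ is *$\eta$-admissible* if there are cubes $B_\tau$, $B_\sigma$, containing the supports of the respective basis functions, with
$$\min\{\operatorname{diam}B_\tau,\operatorname{diam}B_\sigma\}\le\eta\operatorname{dist}(B_\tau,B_\sigma).$$

**Definition 2.3 (cluster trees and partitions).** A *cluster tree* $\mathbb T$ is a tree of nonempty subsets of $\mathcal I$ with root $\mathcal I$, in which every cluster that is not a leaf is the disjoint union of its sons. Let $P\subset\mathbb T\times\mathbb T$ be a partition of $\mathcal I\times\mathcal I$. Its *sparsity constant* $C_{\rm sp}$ is the least number such that each cluster is the row cluster of at most $C_{\rm sp}$ blocks and the column cluster of at most $C_{\rm sp}$ blocks. We put
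$$\Lambda=2C_{\rm sp}(\operatorname{depth}(\mathbb T)+1)$$
and, for $\mathbf H\in\mathbb R^{N\times N}$,
$$\operatorname{rank}_P\mathbf H=\max_{(\tau,\sigma)\in P}\operatorname{rank}\mathbf H|_{\tau\times\sigma},\qquad \operatorname{mem}_P\mathbf H=\sum_{(\tau,\sigma)\in P}\max\{|\tau|,|\sigma|\}\operatorname{rank}\mathbf H|_{\tau\times\sigma}.$$

In contrast to [FMP17], near-field blocks are counted here as well. In an $\mathcal H$-matrix they have at most $n_{\rm leaf}$ rows or columns, so far-field rank $r$ implies $\operatorname{rank}_P\mathbf H\le\max\{r,n_{\rm leaf}\}$. If each block is stored either densely or in factorized form, at least $\operatorname{mem}_P\mathbf H$ numbers are needed.

Our main result holds for $\mathbf G$ and for all spectrally equivalent matrices.

**Theorem 2.4.** *There are tubular domains $\Omega_m$, whose graphs have $\simeq m^3$ vertices, with the following property. For all $p$, $\gamma$, and $\kappa\ge1$ there are constants $a,c,m_0>0$ as follows. Let $m\ge m_0$, let $\mathcal T_h$ be a compatible mesh on $\partial\Omega_m$, and let $\mathbf A$ be symmetric with*
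$$\kappa^{-1}\mathbf G\le\mathbf A\le\mathbf G.\tag{2.3}$$
*Let $P$ be any partition, based on any cluster tree, with $\Lambda^a\le m$. Then every matrix $\mathbf H$ with $\|\mathbf A-\mathbf H\|_2\le c\Lambda^{-1}\|\mathbf G\|_2$ satisfies*
$$\operatorname{rank}_P\mathbf H\ge c\,\Lambda^{-a}m^2,\qquad \operatorname{mem}_P\mathbf H\ge c\,\Lambda^{-a}m^2N.$$

**Remark 2.5 (complexity).** On a coarsest mesh, $N\simeq m^3$. For polylogarithmic $\Lambda$, the two bounds are then $N^{2/3}$ and $N^{5/3}$ up to logarithms. In particular, no relative error bound $CN^{s}e^{-br^{t}}$ with $b,t>0$ holds with constants independent of the domain. Mesh refinement does not reduce the required rank $m^2$. Ranks and relative errors are invariant under dilation, so all $\Omega_m$ may be placed in the unit cube.

**Remark 2.6 (scope).** The constants $a$ and $m_0$ in our proof are large, and the genus of $\partial\Omega_m$ grows with $m$. We do not know whether the theorem holds for surfaces of genus zero.

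## 3 Estimates for the potential on tubular domains

The graph $\mathcal G_m=(\mathcal V,\mathcal E)$ of $\Omega_m$ depends on permutations $\pi_{j,y}$ of $[m]$, where $j\in[64]$ and $y\in[m]$. They are arbitrary until Section 4.2. The graph has three parts.

- The *base* is the full grid on $[2m]^2\times\{-m,\dots,0\}$.
- For $q=(x,y)\in[m]^2$, the *pillar* $q$ is the vertical path from $(2x,2y,0)$ to its top $o_q=(2x,2y,131m)$.
- For $j\in[64]$ and $x,y\in[m]$ there is a *link*. Put $x'=\pi_{j,y}(x)$ and $z=2jm+2x$. If $j\le32$, the link is the lattice path with the successive corners
$$\begin{gathered}(2x,2y,z),\quad(2x,2y+1,z),\quad(3m,2y+1,z),\\ (3m,2y+1,z+1),\quad(2x',2y+1,z+1),\quad(2x',2y,z+1).\end{gathered}$$
It leads from pillar $(x,y)$ to pillar $(x',y)$ in the same *row*. If $j>32$, we interchange the first two coordinates of this path. It then leads from $(y,x)$ to $(y,x')$ in the same *column*.

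Links with different $(j,x)$ use different heights, and links with the same $(j,x)$ have different $y$. Hence the links are disjoint. Their inner vertices have an odd horizontal coordinate and avoid the pillars. Each link has length greater than $2m$ and less than $6m$, and each pillar carries $128$ link ends.

Let $d$ be the graph distance and $\mathcal V^+$ the set of vertices of height at least $2m$. All links lie in $\mathcal V^+$.

For $i\in\mathcal I$, fix a lattice point $v(i)$ nearest to $x_i$. Then $v(i)\in\mathcal V$ and $x_i\in\Gamma_{v(i)}$. Moreover,
$$|\{i:v(i)=v\}|\simeq h^{-2}\quad\text{for all }v\in\mathcal V,\qquad N\simeq h^{-2}|\mathcal V|.\tag{3.1}$$
For small $h$ this follows by comparing areas. Otherwise it suffices to note that the corners of the cube of $v$ are nodes.

The main result of this section says that, up to a small perturbation, the inverse has large entries between unknowns that are close in the graph.

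**Theorem 3.1.** *There is $\theta\in(0,1]$, depending only on $p,\gamma,\kappa$, such that the following holds for large $m$. Call $(i,j)$* close *if $v(i)\in\mathcal V^+$ and $d(v(i),v(j))\le\theta m$. For every symmetric $\mathbf A$ with (2.3) there is a symmetric positive semidefinite $\widetilde{\mathbf A}$ with*

1. $\|\mathbf A-\widetilde{\mathbf A}\|_2\lesssim mh^{-2}$,
2. $\|\widetilde{\mathbf A}\|_2\simeq\|\mathbf G\|_2\simeq m^2h^{-2}$,
3. $\operatorname{tr}\widetilde{\mathbf A}\lesssim m^4h^{-2}$,
4. $\widetilde{\mathbf A}_{ij}\gtrsim m$ *for all close pairs $(i,j)$.*

The proof compares $W$ with the graph energy $E(y)=\sum_{vw\in\mathcal E}|y_v-y_w|^2$. We denote the mean of $\phi$ over $\Gamma_v$ by $\bar\phi_v$.

**Lemma 3.2.** *On every tubular domain,*
$$\sum_{v\in\mathcal V}\|\phi-\bar\phi_v\|^2_{L^2(\Gamma_v)}+E(\bar\phi)\lesssim\langle W\phi,\phi\rangle\qquad\text{for all }\phi\in H^{1/2}(\Gamma).\tag{3.2}$$
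*Conversely, for $y\in\mathbb R^{\mathcal V}$ let $U_y$ be the continuous function that equals $y_v$ on the cube of $v$ and is affine on each edge cube. Its trace $\phi_y$ lies in $S^{1,1}(\mathcal T_h)$ for every compatible mesh, and*
$$\langle W\phi_y,\phi_y\rangle\le\tfrac12E(y).\tag{3.3}$$

**Proof:** Let $u$ be the double-layer potential of $\phi$, and let $D_v=v+(-\frac34,\frac34)^3$. Both $D_v\cap\Omega$ and $D_v\setminus\overline\Omega$ are unions of cubes connected through faces, and both have $\Gamma_v$ in their boundary. Their shapes depend only on the edges at $v$, so there are finitely many. Let $t_v$ be the exterior mean of $u$ in $D_v$ minus the interior mean. The trace and Poincaré inequalities on the two sets give
$$\|\phi-\bar\phi_v\|_{L^2(\Gamma_v)}\le\|\phi-t_v\|_{L^2(\Gamma_v)}\lesssim\|\nabla u\|_{L^2(D_v\setminus\Gamma)}.$$
For an edge $vw$, the set $\Gamma_v\cap\Gamma_w$ has area one. Thus
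$$|\bar\phi_v-\bar\phi_w|\le\|\phi-\bar\phi_v\|_{L^2(\Gamma_v)}+\|\phi-\bar\phi_w\|_{L^2(\Gamma_w)}.$$
The $D_v$ have bounded overlap, so (2.1) yields (3.2).

For $\phi=\phi_y$, Green's formula and (2.1) give
$$\langle W\phi,\phi\rangle=-\int_\Omega\nabla u\cdot\nabla U_y\le\langle W\phi,\phi\rangle^{1/2}\|\nabla U_y\|_{L^2(\Omega)}.$$
Since $\|\nabla U_y\|^2_{L^2(\Omega)}=\frac12E(y)$, this proves (3.3). $\square$

A function $\phi\in X$ satisfies $\|\phi\|_{L^2(\Gamma)}\le\|\phi-t\|_{L^2(\Gamma)}$ for all constants $t$. Elementwise scaling and (3.2) therefore imply
$$h^2\|\mathbf J\phi\|_2^2\simeq\|\phi\|^2_{L^2(\Gamma)}\lesssim\langle W\phi,\phi\rangle+\min_{t\in\mathbb R}\sum_v|\bar\phi_v-t|^2.\tag{3.4}$$

**Lemma 3.3.** *The graph $\mathcal G_m$ has $\simeq m^3$ vertices and diameter $\lesssim m$. Moreover:*

*(i) A graph ball of radius $m$ centred in $\mathcal V^+$ lies in the union of one pillar and the links attached to it, and it meets no other pillar. In particular, it has $\lesssim m$ vertices.*

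*(ii) $\min_t\sum_v|y_v-t|^2\lesssim m^2E(y)$ for all $y\in\mathbb R^{\mathcal V}$.*

**Proof:** The first two statements are immediate from the construction. The ball in (i) avoids the base, and any two of its vertices are joined inside it by a path of length at most $2m$. Since links are longer than $2m$, the ball meets at most one pillar. As it is connected, (i) follows.

For (ii), let $t$ be the mean of $y$ over the base. The discrete Poincaré inequality on a box gives $\sum_{v\in\rm base}|y_v-t|^2\lesssim m^2E(y)$. For each $q$, form a tree from pillar $q$, the vertical line $Z_q$ of the base below it, and the links starting at $q$ without their last edges. These trees are edge-disjoint, have $\simeq m$ vertices each, and cover all vertices outside the base. Let $E_q$ be the energy of $y$ on the tree. The Cauchy–Schwarz inequality along paths shows, for each vertex $v$ of the tree,
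$$|y_v-t|^2\lesssim m^{-1}\sum_{w\in Z_q}|y_w-t|^2+mE_q.$$
Summation over $v$ and $q$ proves (ii). $\square$

**Proof of Theorem 3.1:** *Step 1.* By (2.3), the matrices $\mathbf A$ and $\mathbf G$ have the same range $\mathbf JX$. Using the pseudoinverse, define $(\phi,\psi)_A=(\mathbf J\phi)^T\mathbf A^+\mathbf J\psi$ on $X$. Then
$$\langle W\phi,\phi\rangle\le\|\phi\|_A^2\le\kappa\langle W\phi,\phi\rangle.$$
In this proof, adjoints and operator norms on $X$ refer to this inner product, so that $\mathbf A=\mathbf J\mathbf J^*$. Define
$$\widetilde{\mathbf J}\phi=(\bar\phi_{v(i)})_{i\in\mathcal I},\qquad\widetilde{\mathbf A}=\widetilde{\mathbf J}\widetilde{\mathbf J}^*.$$
Each $\Gamma_v$ is a union of elements. Hence scaling and (3.2) give $\|\mathbf J-\widetilde{\mathbf J}\|\lesssim h^{-1}$. From (3.4), Lemma 3.3(ii), and (3.2) we obtain
$$\|\phi\|_{L^2(\Gamma)}\lesssim m\|\phi\|_A,\qquad\|\mathbf J\|\lesssim mh^{-1}.\tag{3.5}$$
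This proves assertion 1 and the upper bounds in assertion 2.

*Step 2.* Let $g_v\in X$ represent the functional $\phi\mapsto\bar\phi_v$. Then $\widetilde{\mathbf A}_{ij}=(g_{v(i)},g_{v(j)})_A$. The estimate (3.2), applied along a shortest path, gives
$$\|g_v-g_w\|_A^2\lesssim d(v,w).\tag{3.6}$$
By (3.5), $\sum_w|\bar\phi_w|^2\lesssim m^2\|\phi\|_A^2$. For each $\phi\in X$ there is thus a vertex $w$ with $|\bar\phi_w|^2\lesssim m^{-1}\|\phi\|_A^2$. Together with (3.6) and the bound on the diameter, this shows $|\bar\phi_v|^2\lesssim m\|\phi\|_A^2$ for all $v$. Hence $\|g_v\|_A^2\lesssim m$, and assertion 3 follows from (3.1).

*Step 3.* Let $v\in\mathcal V^+$ and $y_w=\max\{m-d(v,w),0\}$. By Lemma 3.3(i), $E(y)\lesssim m$, and the support of $\phi_y$ has area $\lesssim m$. Since $0\le\phi_y\le m$ and $|\Gamma|\simeq m^3$, the mean of $\phi_y$ is $O(1/m)$. Also $\phi_y\ge m-1$ on $\Gamma_v$. Subtracting the mean and using (3.3), we obtain $\phi\in X$ with $\bar\phi_v\ge m/2$ and $\|\phi\|_A^2\lesssim m$. Therefore $\|g_v\|_A^2\gtrsim m$.

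By (3.6), we can fix $\theta$ so that $d(v,w)\le\theta m$ implies $\|g_v-g_w\|_A\le\frac12\|g_v\|_A$. Then $(g_v,g_w)_A\ge\frac12\|g_v\|_A^2\gtrsim m$, which is assertion 4.

*Step 4.* For $w\in\mathcal V^+$ put
$$U(w)=\{i:\ v(i)\in\mathcal V^+,\ d(v(i),w)\le\theta m/3\}.\tag{3.7}$$
The vertex $w$ lies on a path of length at least $m$ in $\mathcal V^+$. With (3.1) and Lemma 3.3(i), this gives $|U(w)|\simeq mh^{-2}$. All pairs in $U(w)\times U(w)$ are close, so $\|\widetilde{\mathbf A}\|_2\gtrsim m^2h^{-2}$. By assertion 1 and (2.3), the same bound holds for $\mathbf G$ when $m$ is large. $\square$

## 4 Lower bounds for $\mathcal H$-matrix approximation

### 4.1 One admissible block

For geometric admissibility, one block already shows the obstruction, at a fixed relative accuracy and without logarithmic loss.

**Theorem 4.1.** *For all $p,\gamma,\eta$ there are $c,m_0>0$ such that, for $m\ge m_0$, every choice of the permutations, and every compatible mesh on $\partial\Omega_m$, some $\eta$-admissible pair $(\tau,\sigma)$ satisfies*
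$$s_n(\mathbf G|_{\tau\times\sigma})\ge c\,\|\mathbf G\|_2\qquad\text{for all }n\le cm^2.$$

Both Theorem 4.1 and Theorem 2.4 follow by counting close pairs and applying the next lemma.

**Lemma 4.2.** *For each $c_0>0$ there is $c_1>0$, depending also on $p,\gamma,\kappa$, with the following property in the setting of Theorem 3.1. Let $P'$ be a family of disjoint blocks $\tau\times\sigma$ that together contain at least $c_0m^4h^{-4}$ close pairs. Suppose that each index lies in the row set of at most $\Lambda$ blocks and in the column set of at most $\Lambda$ blocks, where $1\le\Lambda\le c_1m$. If $\|\mathbf A-\mathbf H\|_2\le c_1\Lambda^{-1}\|\mathbf G\|_2$, then*
$$\sum_{(\tau,\sigma)\in P'}\operatorname{rank}\mathbf H|_{\tau\times\sigma}\ge c_1m^2.$$

**Proof:** Let $\langle\cdot,\cdot\rangle_{P'}$ be the Frobenius product restricted to the blocks of $P'$. By assertion 4 of Theorem 3.1,
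$$\langle\widetilde{\mathbf A},\widetilde{\mathbf A}\rangle_{P'}\gtrsim c_0m^6h^{-4}.$$
Let $\mathbf E=\widetilde{\mathbf A}-\mathbf H$. Assertions 1 and 2, together with $\Lambda\le c_1m$, give $\|\mathbf E\|_2\lesssim c_1\Lambda^{-1}m^2h^{-2}$. Write $\widetilde{\mathbf A}=\sum_k\mathbf z_k\mathbf z_k^T$. The Cauchy–Schwarz inequality over the blocks yields
$$|\langle\widetilde{\mathbf A},\mathbf E\rangle_{P'}|\le\|\mathbf E\|_2\sum_k\sum_{(\tau,\sigma)\in P'}\|\mathbf z_k|_\tau\|_2\,\|\mathbf z_k|_\sigma\|_2\le\Lambda\|\mathbf E\|_2\operatorname{tr}\widetilde{\mathbf A}\lesssim c_1m^6h^{-4}.$$
For small $c_1$ we conclude that $\langle\widetilde{\mathbf A},\mathbf H\rangle_{P'}\gtrsim c_0m^6h^{-4}$. The singular value decompositions of the blocks of $\mathbf H$ give
$$\langle\widetilde{\mathbf A},\mathbf H\rangle_{P'}\le\|\widetilde{\mathbf A}\|_2\|\mathbf H\|_2\sum_{(\tau,\sigma)\in P'}\operatorname{rank}\mathbf H|_{\tau\times\sigma}.$$
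Since $\|\widetilde{\mathbf A}\|_2\|\mathbf H\|_2\lesssim m^4h^{-4}$, the claim follows after decreasing $c_1$ if necessary. $\square$

**Proof of Theorem 4.1:** Take $\mathbf A=\mathbf G$ and $R=\frac18\theta m\min\{1,\eta\}$, and put
$$B_\sigma=[0,R]^2\times[2m,2m+R],\qquad B_\tau=B_\sigma+(0,0,\theta m/2).$$
Let $\sigma$ and $\tau$ consist of the indices whose basis functions are supported in these cubes. The cubes have distance at least $\frac38\theta m$, so $(\tau,\sigma)$ is $\eta$-admissible.

There are $\gtrsim m^2$ pillars that contribute $\gtrsim mh^{-2}$ indices to each of $\tau$ and $\sigma$, and all resulting pairs on a common pillar are close. Thus Lemma 4.2 applies to $P'=\{(\tau,\sigma)\}$ with $\Lambda=1$. Form $\mathbf H$ from $\mathbf G$ by replacing this block with a best approximation of rank at most $n-1$. Then $\|\mathbf G-\mathbf H\|_2=s_n(\mathbf G|_{\tau\times\sigma})$. For $n\le c_1m^2$, the lemma forces this number to exceed $c_1\|\mathbf G\|_2$. $\square$

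### 4.2 Arbitrary cluster trees

A clustering that follows the pillars would avoid the block just constructed. The links rule out every remedy of this kind. Given an integer $\nu$, call a block of $P$ *large* if $\max\{|\tau|,|\sigma|\}>\Lambda^{-\nu}N$. Each level of the tree has at most $\Lambda^\nu$ clusters of this size. Hence
$$\text{there are at most }\Lambda^{\nu+1}\text{ large blocks.}\tag{4.1}$$

**Theorem 4.3.** *The permutations can be chosen, depending only on $m$, so that the following holds. There are $\nu,c_0,m_0$, depending only on $p,\gamma,\kappa$, such that for $m\ge m_0$, every compatible mesh, and every partition with $3\Lambda^{\nu+1}\le m$, the large blocks contain at least $c_0m^4h^{-4}$ close pairs.*

We choose the permutations at random. For a relation $\mathcal R$, we write $\mathcal R^2$ for its composition with itself.

**Lemma 4.4.** *The permutations can be chosen so that the following holds for all integers $K$ with $2^{35}\le K\le m$. If a map $\ell:[m]^2\to[K]$ and a symmetric relation $\mathcal R\subset[K]^2$ satisfy*
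$$|\{(q,q'):(\ell(q),\ell(q'))\in\mathcal R^2\}|\le K^{-1/2}m^4,\tag{4.2}$$
*then at least $8m^2$ links join pillars $q,q'$ with $(\ell(q),\ell(q'))\notin\mathcal R$.*

**Proof:** Fix $K,\ell,\mathcal R$ with (4.2), and call two pillars related if their labels are related by $\mathcal R$. Let $f_1(q)$ be the fraction of the pillars in the row of $q$ that are related to $q$. Define $f_2(q)$ in the same way for the column.

If $q'$ in the row and $q''$ in the column of $q$ are both related to $q$, then $(q',q'')$ is counted in (4.2). This pair determines $q$. Hence
$$\sum_qf_1(q)f_2(q)\le K^{-1/2}m^2.$$
It follows that at least $m^2/2$ pillars satisfy $\min\{f_1(q),f_2(q)\}\le\xi:=\sqrt2K^{-1/4}$. At each of them, $32$ links start in the direction attaining the minimum. We fix $16m^2$ of these links, a choice that does not involve the permutations.

Now take the permutations independent and uniform. The probability that one permutation maps $s$ given points into prescribed sets of size at most $\xi m$ is at most
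$$\frac{(\xi m)^s}{m(m-1)\cdots(m-s+1)}\le(e\xi)^s\le(4K^{-1/4})^s.$$
If the conclusion fails, some $8m^2$ of the fixed links all join related pillars. This has probability at most
$$2^{16m^2}(4K^{-1/4})^{8m^2}=(2^{32}K^{-2})^{m^2}.$$
There are at most $K^{m^2}2^{K^2}\le(2K)^{m^2}$ choices of $(\ell,\mathcal R)$. The total failure probability is therefore at most $\sum_K(2^{33}/K)^{m^2}\le m4^{-m^2}<1$. $\square$

From now on, $\Omega_m$ is built from these permutations.

**Proof of Theorem 4.3:** Put $\delta=\Lambda^{-\nu}$ and $K=3\Lambda^{\nu+1}$. We will fix constants $L$, $\beta$, and $\nu\ge35$, in this order. Since $\Lambda\ge2$, we have $2^{35}\le K\le m$.

*Step 1 (chains).* For a link $e$ from $q$ to $q'$, walk from $o_q$ down to $e$, along $e$, and up to $o_{q'}$. This walk stays in $\mathcal V^+$ and has length at most $268m$. Let $L=\lceil2000/\theta\rceil$. For large $m$ we can select vertices
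$$o_q=w_{e,0},\ w_{e,1},\ \dots,\ w_{e,L}=o_{q'}$$
on the walk with consecutive distances at most $\theta m/3$.

Put $U_{e,k}=U(w_{e,k})$, as in (3.7). Then $|U_{e,k}|\simeq mh^{-2}$, and all pairs in $U_{e,k-1}\times U_{e,k}$ are close. By Lemma 3.3(i), the sets $U(o_q)$ are pairwise disjoint, and
$$\text{each index lies in }U_{e,k}\text{ for at most }128(L+1)\text{ pairs }(e,k).\tag{4.3}$$

*Step 2 (types).* Let $\mathcal F$ consist of the root and all clusters that occur in large blocks. By (4.1), $|\mathcal F|\le K$. The *type* of an index is the smallest member of $\mathcal F$ containing it, and we label the types by elements of $[K]$. Any two clusters are nested or disjoint, so the type of $i$ determines all members of $\mathcal F$ that contain $i$.

Let $\mathcal N$ be the set of pairs $(i,j)$ such that $(i,j)$ or $(j,i)$ lies in no large block. This relation is symmetric and depends only on the two types. An index lies in the row set of at most $\Lambda/2$ blocks and in the column set of at most $\Lambda/2$ blocks. Hence
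$$|\{j:(i,j)\in\mathcal N\}|\le\Lambda\delta N\qquad\text{for all }i.\tag{4.4}$$

Call a type *rare* if it has fewer than $\beta N/K$ indices. At most $\beta N$ indices have a rare type. Join two types that are not rare, possibly equal ones, if their pairs of indices belong to $\mathcal N$. By (4.4), each type has at most
$$\Delta=\frac{\Lambda\delta K}{\beta}=\frac{3\Lambda^2}{\beta}$$
neighbours. It is essential that $\Delta$ does not depend on $\nu$.

Let $\mathcal R$ relate two types if they are connected by a walk of exactly $L$ steps. To count the pairs $(i,j)$ whose types are related by $\mathcal R^2$, use the degree bound for the first $2L-1$ steps and (4.4) for the last. Their number is at most
$$\Delta^{2L-1}\Lambda\delta N^2.\tag{4.5}$$

*Step 3 (sampling).* Choose indices $i_q\in U(o_q)$ and $i_{e,k}\in U_{e,k}$, $0<k<L$, uniformly and independently. For a link $e$ from $q$ to $q'$, put $i_{e,0}=i_q$ and $i_{e,L}=i_{q'}$. Let $\ell(q)$ be the type of $i_q$.

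By (4.3), the expected number of $(e,k)$ for which $i_{e,k}$ has a rare type is $\lesssim\beta N/(mh^{-2})\lesssim\beta m^2$. Fix $\beta\in(0,1)$ so that it is at most $m^2$.

By (4.5) and the disjointness of the $U(o_q)$, the expectation of the left-hand side of (4.2) is at most
$$m^2+C\Delta^{2L-1}\Lambda\delta\,m^4.$$
The first term accounts for $q=q'$ and is at most $\frac14K^{-1/2}m^4$, since $K\le m$. For the second term, note that
$$C\Delta^{2L-1}\Lambda\delta K^{1/2}\le C'\Lambda^{4L-\nu/2},$$
with $C'$ independent of $\nu$ and $\Lambda$. As $\Lambda\ge2$, we can fix $\nu$ so that this is at most $\frac14$ for all $\Lambda$. By Markov's inequality, (4.2) then holds with probability at least $\frac12$.

*Step 4 (counting).* By Lemma 4.4, the expected number of links whose end labels are not related by $\mathcal R$ is at least $4m^2$. For such a link, either some $i_{e,k}$ has a rare type, or some pair $(i_{e,k-1},i_{e,k})$ lies outside $\mathcal N$. Consecutive indices of a chain are independent, so
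$$3m^2\le\sum_e\sum_{k=1}^L\frac{|(U_{e,k-1}\times U_{e,k})\setminus\mathcal N|}{|U_{e,k-1}|\,|U_{e,k}|}.$$
The denominators are $\simeq m^2h^{-4}$, and by (4.3) each pair is counted a bounded number of times. Hence $\gtrsim m^4h^{-4}$ close pairs lie outside $\mathcal N$. All of them belong to large blocks. $\square$

**Proof of Theorem 2.4:** Put $a=\nu+3$. Then $\Lambda^a\le m$ implies $3\Lambda^{\nu+1}\le m$ and, for large $m$, also $\Lambda\le c_1m$. By Theorem 4.3 and Lemma 4.2, the ranks of the large blocks of $\mathbf H$ sum to at least $c_1m^2$. By (4.1), one of them is at least $c_1\Lambda^{-\nu-1}m^2$. The definition of a large block gives $\operatorname{mem}_P\mathbf H\ge c_1\Lambda^{-\nu}m^2N$. $\square$

## 5 Stabilized Galerkin discretization and Cholesky decomposition

For $\alpha>0$, the stabilized matrix $\mathbf W^{\rm st}=\mathbf W+\alpha\mathbf B\mathbf B^T$ is positive definite. Let $\mathbf 1=(1,\dots,1)^T$ and $\mathbf Q=\mathbf I-|\Gamma|^{-1}\mathbf 1\mathbf B^T$. The relations $\mathbf W\mathbf 1=0$, $\mathbf B^T\mathbf 1=|\Gamma|$, $\mathbf B^T\mathbf G=0$, and $\mathbf W\mathbf G=\mathbf Q^T$ give
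$$(\mathbf W^{\rm st})^{-1}=\mathbf G+\frac{\mathbf 1\mathbf 1^T}{\alpha|\Gamma|^2},\qquad\mathbf Q(\mathbf W^{\rm st})^{-1}\mathbf Q^T=\mathbf G.\tag{5.1}$$
Because Theorem 2.4 allows spectrally equivalent matrices, it also applies to preconditioners.

**Corollary 5.1.** *Let the domain, the mesh, and $P$ be as in Theorem 2.4, and let $\alpha>0$. If $\mathbf H$ is symmetric positive definite and $\lambda_{\max}(\mathbf H\mathbf W^{\rm st})\le\kappa\,\lambda_{\min}(\mathbf H\mathbf W^{\rm st})$, then*
$$\operatorname{rank}_P\mathbf H\ge c\,\Lambda^{-a}m^2-2.$$

**Proof:** After scaling $\mathbf H$, we have $\kappa^{-1}(\mathbf W^{\rm st})^{-1}\le\mathbf H\le(\mathbf W^{\rm st})^{-1}$. By (5.1), $\mathbf A=\mathbf Q\mathbf H\mathbf Q^T$ satisfies (2.3). Apply Theorem 2.4 with $\mathbf A$ as its own approximant, and note that $\mathbf A-\mathbf H$ has rank at most two. $\square$

The $\mathcal H$-Cholesky theorem of [FMP17] holds for the ordering induced by any cluster tree. It cannot be made uniform in the geometry either. We write $\kappa_2$ for the spectral condition number.

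**Corollary 5.2.** *Let $(\tau,\sigma)$ be the admissible pair of Theorem 4.1, and let $\alpha\ge m^{-5}$. Number the unknowns so that the list ends with $\sigma$ followed by $\tau$, and let $\mathbf W^{\rm st}=\mathbf C\mathbf C^T$ be the Cholesky decomposition. There is $c>0$, depending only on $p,\gamma,\eta$, such that for large $m$*
$$s_n(\mathbf C|_{\tau\times\sigma})\ge c\,\kappa_2(\mathbf W^{\rm st})^{-1/2}\|\mathbf C\|_2\qquad\text{for all }n\le cm^2.$$

**Proof:** The rank-one term in (5.1) has norm $N/(\alpha|\Gamma|^2)\lesssim m^2h^{-2}$. Hence $\|\mathbf C^{-1}\|_2^2\lesssim\|\mathbf G\|_2$ by Theorem 3.1. Block triangular inversion gives
$$(\mathbf W^{\rm st})^{-1}|_{\tau\times\sigma}=-(\mathbf C|_{\tau\times\tau})^{-T}(\mathbf C|_{\tau\times\tau})^{-1}\,\mathbf C|_{\tau\times\sigma}\,(\mathbf C|_{\sigma\times\sigma})^{-1}.$$
Up to transposition, the inverses on the right are diagonal blocks of $\mathbf C^{-1}$. For $n\le cm^2$ with $c$ small, Theorem 4.1 and (5.1) therefore yield
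$$\|\mathbf C^{-1}\|_2^2\lesssim s_{n+1}(\mathbf G|_{\tau\times\sigma})\le\|\mathbf C^{-1}\|_2^3\,s_n(\mathbf C|_{\tau\times\sigma}).$$
The claim follows from $\kappa_2(\mathbf W^{\rm st})^{1/2}=\|\mathbf C\|_2\|\mathbf C^{-1}\|_2$. $\square$

For fixed $\alpha$, the condition number is polynomial in $N$. Unlike Theorem 2.4, this corollary concerns particular orderings. We do not know whether some other ordering gives a compressible Cholesky factor on $\partial\Omega_m$.

## 6 Upper bounds independent of the geometry

We use the following consequence of the min-max principle: if $\|\mathbf X\mathbf b\|_2\le\varepsilon\|\mathbf b\|_2$ on a subspace of codimension at most $r$, then $s_{r+1}(\mathbf X)\le\varepsilon$.

Let $(\tau,\sigma)$ be $\eta$-admissible. The matrices in this section are symmetric, so we may assume that $B_\tau$ is the smaller cube. Choose coordinates with $B_\tau=\{|x|_\infty\le R/2\}$. Then $|x|_\infty\ge R/2+R/\eta$ on $B_\sigma$.

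### 6.1 The hyper-singular operator

**Theorem 6.1.** *Let $\Omega$ and $\mathcal T_h$ be as in Section 2.1, not necessarily tubular, and assume that every ball of radius $h$ meets at most $C_{\rm pack}$ elements. For every $\eta$-admissible pair and every $k\in\mathbb N$ there is $r\le C(Nk)^{2/3}$ with*
$$s_{r+1}(\mathbf G|_{\tau\times\sigma})\le C\,2^{-k}N^2h\,\|\mathbf G\|_2^2.$$
*The constant $C$ depends only on $p,\gamma,\eta,C_{\rm pack}$. For compatible meshes on tubular domains, $C_{\rm pack}\lesssim1$ and $h\|\mathbf G\|_2\lesssim N^2$. In that case, for $\varepsilon\in(0,1)$, the error $\varepsilon\|\mathbf G\|_2$ is achieved with rank $\lesssim(N\log(N/\varepsilon))^{2/3}$.*

**Proof:** For $k^2>N$ we can take $r=N$. Otherwise, put $M=\lceil(N/k^2)^{1/3}\rceil$ and $w=R/(\eta M)$. Both $N/M$ and $k^2M^2$ are $\lesssim(Nk)^{2/3}$. Hidden constants in this proof may depend on $C_{\rm pack}$.

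*Step 1.* Consider $t=R/2+jw$ with $0\le j<M$. Let $\rho_-$ and $\rho_+$ consist of the indices whose basis functions are supported in $\{|x|_\infty\le t\}$ and $\{|x|_\infty\ge t+w\}$, respectively. Let $\rho_0$ contain the remaining indices. Then $\tau\subset\rho_-$ and $\sigma\subset\rho_+$, and
$$t-h<|x_i|_\infty<t+w+h\qquad\text{for }i\in\rho_0.$$
If $w\ge h$, each node lies in at most four of these $M$ shells, so some $j$ gives $|\rho_0|\le4N/M$. If $w<h$, each shell is covered by $\lesssim M^2$ balls of radius $h$, so $|\rho_0|\lesssim M^2$. In either case we can fix $j$ with $|\rho_0|\lesssim(Nk)^{2/3}$.

*Step 2.* Subdivide $\{|x|_\infty\le t\}$ dyadically until the circumradius of each cube is at most half the distance from its centre to $\{|y|_\infty\ge t+w\}$. A cube of side $s$ is subdivided only if $s\gtrsim w$ and it lies within distance $O(s)$ of $\{|x|_\infty=t\}$. This produces $\lesssim1+(t/w)^2\lesssim M^2$ cubes.

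On each cube, truncate the multipole expansion of $1/|x-y|$ before degree $k$. The truncation has $k^2$ separable terms. Since the Legendre polynomials are bounded by one, its error is at most $3\cdot2^{-k}/|x-y|$. Insert it into (2.2), and use $|\operatorname{curl}_\Gamma\psi_i|\lesssim h^{-1}$ and $\int_T|x-y|^{-1}ds_y\lesssim h$. This gives
$$\mathbf W|_{\rho_-\times\rho_+}=\mathbf R+\mathbf E,\qquad\operatorname{rank}\mathbf R\lesssim k^2M^2,\qquad\|\mathbf E\|_2\lesssim2^{-k}Nh.$$

*Step 3.* Let $\mathbf b$ be supported in $\sigma$, and let $\mathbf x=\mathbf G\mathbf b$. Impose the conditions
$$\mathbf 1^T\mathbf b=0,\qquad\mathbf x|_{\rho_0}=0,\qquad\mathbf R\,\mathbf x|_{\rho_+}=0.$$
They define a subspace of codimension $\lesssim(Nk)^{2/3}$, and the first one implies $\mathbf W\mathbf x=\mathbf b$. Let $\mathbf z$ equal $\mathbf x$ on $\rho_-$ and vanish elsewhere. Then $(\mathbf W\mathbf z)|_{\rho_-}=-\mathbf E\,\mathbf x|_{\rho_+}$.

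The vector $\mathbf z-\mathbf Q\mathbf z$ is constant and $\mathbf z$ has a zero entry, so $\|\mathbf z\|_2\le2\sqrt N\|\mathbf Q\mathbf z\|_2$. Since $\mathbf Q\mathbf z\in\mathbf JX$ and $\mathbf G=\mathbf J\mathbf J^*$, we obtain
$$\|\mathbf z\|_2^2\le4N\|\mathbf G\|_2\,\mathbf z^T\mathbf W\mathbf z\le4N\|\mathbf G\|_2^2\,\|\mathbf E\|_2\|\mathbf b\|_2\|\mathbf z\|_2.$$
As $\|\mathbf x|_\tau\|_2\le\|\mathbf z\|_2$, the singular value bound follows.

*Step 4.* On a tubular domain, a ball of radius $2h$ meets a bounded number of cube faces. Comparing areas gives $C_{\rm pack}\lesssim1$. Every connected graph satisfies $\min_t\sum_v|y_v-t|^2\le|\mathcal V|^2E(y)$. Hence (3.2) and (3.4) give $\|\mathbf G\|_2\lesssim h^{-2}|\mathcal V|^2$. Since $N\simeq h^{-2}|\mathcal V|$ and $h\le1$, we get $h\|\mathbf G\|_2\lesssim N^2$. Taking $k\simeq\log(N/\varepsilon)$ proves the last assertion. $\square$

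On tubular domains, geometric subdivision down to boxes of side $\simeq h$ gives a partition with polylogarithmic $\Lambda$ whose blocks are admissible or of bounded size, cf. [GH03]. The global spectral error is at most $\Lambda$ times the largest blockwise error. Theorems 2.4 and 6.1 therefore determine the worst-case block rank for tubular domains as $N^{2/3}$, up to logarithmic factors.

### 6.2 Comparison with the simple-layer operator

Let $\mathbf V_{TT'}=\int_T\int_{T'}(4\pi|x-y|)^{-1}ds_y\,ds_x$ be the simple-layer matrix for piecewise constants. Clusters are now sets of elements. The following proof is the Caccioppoli argument of [FMP16], run with a single coarse grid to obtain a cubic rank bound as in [Ma26]. We include it to show that its constants do not depend on the domain.

**Proposition 6.2.** *For every compatible mesh on a tubular domain, every $\eta$-admissible pair, and every $k\in\mathbb N$, there is $r\lesssim k^3$ with*
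$$s_{r+1}(\mathbf V^{-1}|_{\tau\times\sigma})\lesssim2^{-k}\|\mathbf V^{-1}\|_2.$$

**Proof:** Let $\mathbf b$ be supported in $\sigma$, let $\mathbf x=\mathbf V^{-1}\mathbf b$, and let $u$ be the simple-layer potential of the density with values $\mathbf x_T$. Then $\int_Tu=\mathbf b_T$ and $\|\nabla u\|^2_{L^2(\mathbb R^3)}=\mathbf b^T\mathbf V^{-1}\mathbf b$. For compactly supported $\varphi\in H^1(\mathbb R^3)$,
$$\int_{\mathbb R^3}\nabla u\cdot\nabla\varphi=\sum_T\mathbf x_T\int_T\varphi.\tag{6.1}$$

Let $\omega_T$ be the ball of radius $2h$ about the incentre $z_T$ of $T$. These balls have bounded overlap. The concentric ball whose radius is half the inradius of $T$ meets no other element. Testing (6.1) with a bump function on this smaller ball gives the first of the estimates
$$|\mathbf x_T|\lesssim h^{-3/2}\|\nabla u\|_{L^2(\omega_T)},\qquad\|u\|_{L^1(T)}\lesssim h^{3/2}\|\nabla u\|_{L^2(\omega_T)}.\tag{6.2}$$
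The second holds for $T\notin\sigma$. It follows from $\int_Tu=0$ and the scaled trace and Poincaré inequalities.

Put $w=R/(\eta(k+2))$ and $B_j=\{|x|_\infty\le R/2+jw\}$, and let $\zeta>0$ be a small constant. If $h>\zeta w$, then $|\tau|\lesssim k^3$ and there is nothing to prove. Otherwise, cover $B_{k+1}$ by a grid of $\lesssim(k/\zeta)^3$ cubes of side $\zeta w$. Restrict $\mathbf b$ so that $u$ has mean zero on each of them.

For $1\le j\le k$, take a cut-off function $0\le\chi\le1$ with $\chi=1$ on $B_j$, support in $B_{j+1/2}$, and $|\nabla\chi|\le2/w$. Elements meeting its support do not belong to $\sigma$. By (6.1), (6.2), and the Poincaré inequality on the grid cubes,
$$\|\nabla(\chi u)\|_{L^2}^2=\sum_T\mathbf x_T\int_T\bigl(\chi^2-\chi^2(z_T)\bigr)u+\|u\nabla\chi\|_{L^2}^2\lesssim\Bigl(\frac hw+\zeta^2\Bigr)\|\nabla u\|^2_{L^2(B_{j+1})}.$$
The hidden constant here is independent of $\zeta$. For small $\zeta$ we thus have $\|\nabla u\|_{L^2(B_j)}\le\frac12\|\nabla u\|_{L^2(B_{j+1})}$. Iteration and (6.2) give
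$$\|\mathbf x|_\tau\|_2\lesssim h^{-3/2}\|\nabla u\|_{L^2(B_1)}\le2^{-k}h^{-3/2}\|\mathbf V^{-1}\|_2^{1/2}\|\mathbf b\|_2.$$
Finally, $h^{-3}\lesssim1/\mathbf V_{TT}\le\|\mathbf V^{-1}\|_2$. $\square$
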